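# Minimax Risk for Factorial Designs and Panel Experiments with Imperfect Compliance and Low-Order Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately joint-complier effects can be estimated from $N$ units facing $K$ binary encouragements, when the design and the estimator are both chosen freely. I use the finite population model of Picchetti (2026), with monotonicity and with outcome and treatment exclusion. Outcomes are bounded, joint compliers form at least a fixed share of the population, and $N$ is large. For $N\ge16^K$, I find the minimax mean squared error, up to constants, in every linear outcome model. With unrestricted outcomes it is of order $4^K/N$. The exponential cost disappears if each unit's outcomes have interactions of order at most $r$. For fixed $r\le K$, the hardest contrast has risk of order $\min\{K,\log N\}^r/N$. For $K\ge\log^7N$, uniformly consistent estimation is possible exactly when $r=o(\log^{3/2}N)$. These results also hold for panel experiments that adapt to observed take-up. For factorial designs with $K\ge\log^7N$, one explicit formula gives the risk at every order $r$, up to a power of its logarithm.

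## 1 Introduction

Imbens and Angrist (1994) established that a randomized encouragement reveals the average effect of a treatment among the units whose take-up it changes. Blackwell (2017) and Blackwell and Pashley (2023) carried this result to factorial experiments under a treatment exclusion restriction, by which each encouragement moves only its own treatment. Picchetti (2026) uses that restriction to identify the effect of one treatment sequence against another for *joint compliers*, the units that comply on all $K$ treatments. The estimator takes $K$ successive differences of Horvitz–Thompson means.

Differencing is expensive, however. A unit that takes the target sequence whatever its assignment enters all $2^K$ means, and such units can raise the variance to order $4^K/N$. This happens even when outcomes are additive. It is natural to ask how much of the cost a better estimator or design can remove, particularly under the low-order interaction models customary in factorial work.

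I answer this question for bounded outcomes and a joint-complier share of at least a fixed constant. Always-takers and never-takers may both be present. There are three findings, each for large $N$.

1. Let $N\ge16^K$. In every linear outcome model, assignment by fair coins is minimax up to constants, and the risk is governed by an $L^1$ norm. For unrestricted outcomes, nothing improves on the order $4^K/N$.
2. Let each unit's outcomes have interactions of a fixed order $r\le K$. The risk of the hardest contrast is of order $\min\{K,\log N\}^r/N$. The logarithms cannot be removed.
3. Let $K\ge\log^7N$ and let $r$ grow. Uniform consistency is possible if and only if $r=o(\log^{3/2}N)$. For factorial designs I also find the exact exponent of the risk. When $\log N\ll r\ll\log^{3/2}N$, for example, the risk is
$$\exp\Big\{-(1+o(1))\frac{\log^3N}{54\,r^2}\Big\}.$$

Two tasks compete in this problem. Removing noncompliers from the data is easy when encouragements are assigned with probability one half. Learning about the sequence with every treatment switched on is easy when that probability is one. Low-order interactions make the compliers' mean outcome a polynomial in the assignment probability, so one can extrapolate from the first situation to the second. I balance the tasks by drawing each unit's assignment odds from an arcsine law.

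The paper is related to three literatures. The first concerns noncompliance with several treatments. Besides the papers above, it includes Blackwell and Pashley (2026) on bounds and Sojitra and Syrgkanis (2024) on dynamic local effects. The panel framework originates with Bojinov, Rambachan and Shephard (2021). These papers study identification and inference, and I know of no published minimax analysis of joint-complier effects under restricted interactions.

The second is optimal design. Theorem 3 is a noncompliance counterpart of Elfving's (1952) theorem, and designs for polynomial extrapolation go back to Hoel and Levine (1964). Cortez, Eichhorn and Yu (2022) extrapolate in the treatment probability under low-order interference. Shyamal, Zhang and Uhler (2025) show that probability one half is nearly optimal among product designs for fitting a low-order factorial model by least squares. Hull (2026), Kandiros, Harshaw and Sävje (2026), and Karwa and Airoldi (2026) optimize over designs and estimators jointly. In those analyses the experimenter controls treatment directly.

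The third is lossy population recovery (Dvir et al., 2012; Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017). It is relevant because noncompliance on a factor is visible under only one of its two assignments. From this literature I take the use of generating functions on discs tangent to the unit circle, and the test function in Lemma 4. I also use the equilibrium measure method for weighted polynomials (Saff and Totik, 1997). The new step is to solve the recovery, extrapolation and design problems together, with matching bounds.

Section 2 treats factorial designs and Section 3 treats panel experiments. Section 4 works out an example and Section 5 concludes. Appendix A proves the theorems from four lemmas, which are stated and proved in Appendix B.

## 2 Factorial Designs

### 2.1 Framework and Target Parameters

Unit $i\in[N]$ receives assignments $Z_i\in\{0,1\}^K$, takes treatments $D_i\in\{0,1\}^K$ and has outcome $Y_i$. Potential treatments and outcomes are fixed, and all randomness comes from the design. The first two assumptions are those of Picchetti (2026).

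**Assumption 1 (No Spillovers and Exclusion):** $D_{i,k}=D_{i,k}(Z_{i,k})$ and $Y_i=Y_i(D_i)$.

**Assumption 2 (Monotonicity):** $D_{i,k}(1)\ge D_{i,k}(0)$.

On each factor a unit is therefore a complier ($\mathsf c$), an always-taker ($\mathsf a$) or a never-taker ($\mathsf n$). Its *type* is an element of $\{\mathsf c,\mathsf a,\mathsf n\}^K$. Let $\mathcal C$ be the set of joint compliers, the units of type $\mathsf c^K$.

**Assumption 3 (Joint Compliers):** $|\mathcal C|\ge\rho N$ for a known constant $\rho\in(0,1)$.

**Assumption 4 (Outcome Model):** Each function $Y_i(\cdot)$ takes values in $[-1,1]$ and belongs to a known linear space $\mathcal M$ that contains the constants.

The leading case is $\mathcal M=\mathcal P_r$, the polynomials of degree at most $r\ge1$ in $d_1,\dots,d_K$. Coefficients may vary across units and may depend on type in any way.

For two treatment sequences $\mathbf d$ and $\tilde{\mathbf d}$, write $\ell(\phi)=\phi(\mathbf d)-\phi(\tilde{\mathbf d})$. The target is
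$$\tau=\ell(m),\qquad m(d)=\frac1{|\mathcal C|}\sum_{i\in\mathcal C}Y_i(d).$$
Picchetti's effect of factors $k-p$ to $k$ is this parameter with $K=p+1$, after conditioning on the other factors.

A *factorial design* is any randomized procedure that selects the whole vector $Z_i$ before observing anything about unit $i$. It may use data from other units. Let $R^{\rm fac}(N,\mathcal M,\ell)$ be the infimum, over factorial designs and estimators, of the largest value of $\mathbb E(\hat\tau-\tau)^2$ among populations satisfying Assumptions 1–4. For interactions of order $r$, define
$$R^{\rm fac}_{N,K,r}=\max_{\mathbf d,\tilde{\mathbf d}}R^{\rm fac}(N,\mathcal P_r,\ell).$$
The design may thus be tailored to the contrast.

Throughout, $L=\log N$, and $|d|$ is the number of ones in $d$. The positive constants $c,C,N_0$ depend only on $\rho$ unless stated otherwise, and may change between lines.

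### 2.2 Identification

I use two designs. In the *balanced design*, all $Z_{i,k}$ are independent fair coins. Its performance depends on
$$\Lambda=\max_{0\ne\phi\in\mathcal M}\frac{|\ell(\phi)|}{\|\phi\|_1},\qquad\|\phi\|_1=2^{-K}\sum_d|\phi(d)|.$$

The second design is meant for $\mathcal P_r$ with many factors. For $M>1$, put
$$h=\sqrt{M^2-M^{-2}},\qquad g(M)=\operatorname{arcosh}\frac{1+M}h=\operatorname{arsinh}\sqrt{\frac1{M-1}+\frac M{M^2+1}},$$
and define
$$\Phi=\Phi(N,r)=\min_{M>1}\Big(\frac{e^{2rg(M)}}N\Big)^{1/M}.\tag{1}$$
The minimum is attained for $N\ge2$ by Lemma 1. It does not involve $K$.

**Definition (Arcsine Design Aimed at $\mathbf d$):** Let $M$ attain the minimum in (1). Independently for each unit, draw $\zeta_i$ uniformly from the complex unit circle, and set
$$o_i=M+h\operatorname{Re}\zeta_i,\qquad\theta_i=\frac{o_i}{1+o_i}.$$
Then let $Z_{i,k}=\mathbf d_k$ with probability $\theta_i$, independently across $k$.

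Expectations under this design include the draw of $\zeta_i$. Let $X_i$ be the number of factors with $D_{i,k}\ne Z_{i,k}$.

**Theorem 1.** *Suppose that Assumptions 1, 2 and 4 hold and $N\ge2$.*

*(i) There is a function $w$ with $\max_d|w(d)|=\Lambda$ such that, under the balanced design, every unit satisfies*
$$\mathbb E\big[(-1)^{X_i}w(D_i)Y_i\big]=\mathbf 1\{i\in\mathcal C\}\,\ell(Y_i(\cdot)),\qquad\mathbb E\big[(-1)^{X_i}\big]=\mathbf 1\{i\in\mathcal C\}.$$

*(ii) Let $\mathcal M=\mathcal P_r$. Under the arcsine design aimed at $\mathbf d$, there is a weight $W_i$, computed from $(\zeta_i,Z_i,D_i)$ by formula (4), such that $|W_i|\le\sqrt{N\Phi}$ and every unit satisfies*
$$\big|\mathbb E[W_iY_i]-\mathbf 1\{i\in\mathcal C\}Y_i(\mathbf d)\big|\le\sqrt\Phi,\qquad\big|\mathbb E[W_i]-\mathbf 1\{i\in\mathcal C\}\big|\le\sqrt\Phi.$$

Part (i) combines the multiple differences of all $2^K$ treatment sequences. The sign $(-1)^{X_i}$ is the product across factors of Abadie's (2003) complier weights. Part (ii) accepts a bias in exchange for bounds free of $K$.

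### 2.3 Estimation and Inference

Under the balanced design, define the reduced form and first stage by
$$\hat\tau^{RF}=\frac1N\sum_i(-1)^{X_i}w(D_i)Y_i,\qquad\hat\tau^{FS}=\frac1N\sum_i(-1)^{X_i}.$$
For the arcsine design, independent fair coins aim each unit at $\mathbf d$ (with $\sigma_i=1$) or at $\tilde{\mathbf d}$ (with $\sigma_i=-1$), and
$$\hat\tau^{RF}=\frac2N\sum_i\sigma_iW_iY_i,\qquad\hat\tau^{FS}=\frac1N\sum_iW_i.$$
In both cases the estimator is $\hat\tau=\hat\tau^{RF}/\max\{\hat\tau^{FS},\rho\}$.

**Theorem 2.** *Under Assumptions 1–4, for all $K$ and all $N\ge2$,*
$$\mathbb E(\hat\tau-\tau)^2\le\begin{cases}4\Lambda^2/(\rho^2N)&\text{under the balanced design},\\[2pt]32\,\Phi/\rho^2&\text{under the arcsine design, if }\mathcal M=\mathcal P_r.\end{cases}$$
*Let $u_\delta=\sqrt{2\log(2/\delta)}$. Put $\Delta=2\Lambda u_\delta/\sqrt N$ in the first case and $\Delta=4(1+u_\delta)\sqrt\Phi$ in the second. Then the set*
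$$\{x\in[-2,2]:|\hat\tau^{RF}-x\hat\tau^{FS}|\le\Delta\}$$
*contains $\tau$ with probability at least $1-\delta$.*

Theorem 2 is a finite sample statement. Neither its risk bound nor its coverage guarantee uses a normal approximation.

### 2.4 Lower Bounds

I begin with the case of few factors.

**Theorem 3.** *For every $\mathcal M$, every contrast $\ell$ and every $N\ge\max\{N_0,16^K\}$,*
$$c\,\frac{\Lambda^2}N\le R^{\rm fac}(N,\mathcal M,\ell)\le\frac4{\rho^2}\,\frac{\Lambda^2}N.$$

For unrestricted outcomes $\Lambda=2^K$. To compare, consider a unit that always takes $\mathbf d$ and has $|Y_i|=1$. Its summand in the multiple-differences reduced form has variance $\sum_z1/\mathbb P(Z_i=z)\ge4^K$ (Picchetti, 2026, proof of Lemma 2). Theorem 3 shows that, in this range of $N$, the factor $4^K$ can be removed only by restricting outcomes. It also shows that tailoring the design to the contrast gains at most a constant factor there.

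The main result covers many factors and every interaction order.

**Theorem 4.** *For every $r\ge1$, $N\ge N_0$ and $K\ge L^7$,*
$$\frac{c\,\Phi}{\{\log(e/\Phi)\}^{C}}\le R^{\rm fac}_{N,K,r}\le\frac{32}{\rho^2}\,\Phi.$$
*The lower bound already holds for the contrast between all treatments and none.*

Theorem 4 shows that $\log R^{\rm fac}_{N,K,r}\sim\log\Phi$ whenever $\Phi\to0$. Together with Theorem 3, it gives three regimes.

**Theorem 5.**

*(i) Fix $r\ge1$. For all $K\ge r$ and $N\ge N_0$, with constants that also depend on $r$,*
$$c\,\frac{\min\{K,L\}^r}N\le R^{\rm fac}_{N,K,r}\le C\,\frac{\min\{K,L\}^r}N.$$
*If the design is required to be the balanced one, the minimax risk of the hardest contrast is at least $c\min\{1,K^r/N\}$.*

*(ii) If $N\to\infty$, $K\ge L^7$ and $r/L\to\alpha\in(0,\infty)$, then*
$$R^{\rm fac}_{N,K,r}=N^{-\eta(\alpha)+o(1)},\qquad\eta(\alpha)=\max_{M>1}\frac{1-2\alpha g(M)}M\in(0,1).$$

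*(iii) If $N\to\infty$ and $K\ge L^7$, then $R^{\rm fac}_{N,K,r}\to0$ if and only if $r=o(L^{3/2})$. If $r=o(L^{3/2})$ and $r/L\to\infty$, then*
$$\log\frac1{R^{\rm fac}_{N,K,r}}\sim\frac{L^3}{54\,r^2}.$$

For fixed $r$, the proofs show that $M=1+1/L$ already attains the rate $L^r/N$. All assignment probabilities are then $\frac12+O(L^{-1/2})$. This small variation across units reduces the cost from $K^r$ to $L^r$.

The logarithms in part (i) require both kinds of noncomplier. Suppose it is known that there are no always-takers. Encourage factor $k$ with probability $\theta_k=1$ if $\mathbf d_k=1$, and with probability $\theta_k=\theta\in[\frac12,1]$ otherwise. Multiply the outcome by $-(1-\theta_k)/\theta_k$ for each refused encouragement. The result is bounded by one and has mean zero outside $\mathcal C$. On $\mathcal C$, its mean is a polynomial in $\theta$ of degree at most $r$ that equals $Y_i(\mathbf d)$ at zero. Lagrange extrapolation from $r+1$ fixed values of $\theta$ then gives risk $O(1/N)$ for every $K$.

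## 3 Panel Experiments

### 3.1 Framework and Assumptions

Now let $k$ index the $K=p+1$ periods ending at date $t$, and let $Y_i$ be the outcome at that date. Conditional on the earlier history, $\tau$ is the local lag-$p$ dynamic causal effect of Picchetti (2026). I maintain Assumptions 1–4. The model $\mathcal P_1$ is a distributed lag model with unit-specific coefficients, and $\mathcal P_r$ lets up to $r$ lags interact.

The experimenter can now react to a unit's behavior. A *panel design* repeatedly selects an unassigned pair $(i,k)$, sets $Z_{i,k}$ and observes $D_{i,k}$. It observes $Y_i$ after all $K$ assignments of unit $i$ are made. Every choice may depend on all earlier observations and on external randomization. Allowing any order of assignment only strengthens the lower bounds. Interim outcomes may be observed too, since the lower bounds set them to zero.

Define $R^{\rm pan}$ as before, with the infimum taken over panel designs.

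### 3.2 Estimation and Lower Bounds

The balanced and arcsine designs can be drawn in advance and run in calendar order, so Theorem 2 applies unchanged.

**Theorem 6.** *Theorem 3 and the two-sided bound of Theorem 5(i) hold with $R^{\rm pan}$ in place of $R^{\rm fac}$. Moreover, for every $r\ge1$, $N\ge N_0$ and $K\ge L^7$,*
$$c\exp\Big(-17\min\Big\{L,\frac{L^3}{r^2}\Big\}\Big)\le R^{\rm pan}_{N,K,r}\le C\exp\Big(-\frac1{72}\min\Big\{L,\frac{L^3}{r^2}\Big\}\Big).$$
*In particular, if $N\to\infty$ and $K\ge L^7$, then $R^{\rm pan}_{N,K,r}\to0$ if and only if $r=o(L^{3/2})$.*

Theorem 6 shows that reacting to take-up changes neither the rate for fixed $r$ nor the threshold for consistency. I do not claim the exact exponents of Theorem 5(ii) and (iii) for panel designs.

## 4 Illustration - All Treatments versus None

Take $\mathbf d=\mathbf 1$, $\tilde{\mathbf d}=\mathbf 0$ and $\mathcal M=\mathcal P_2$. Averaging $\phi$ over permutations of the factors preserves $\ell(\phi)$ and cannot increase $\|\phi\|_1$. The same is true of replacing $\phi(d)$ by $\{\phi(d)-\phi(\mathbf 1-d)\}/2$. After both operations, $\phi$ is a multiple of $2|d|-K$. Hence
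$$\Lambda=\frac{2K}{\mathbb E\,|2\,\mathrm{Bin}(K,\frac12)-K|},\qquad\Lambda^2\sim2\pi K,$$
and Theorem 1(i) holds with $w(d)=\Lambda\operatorname{sgn}(2|d|-K)$.

The estimator therefore compares units that took a majority of the treatments with units that took a minority. It reverses a unit's sign once for each departure from assignment. Table 1 gives the resulting values of $\Lambda^2$.

**Table 1: The constant $\Lambda^2$ for all treatments versus none**

| $K$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Unrestricted outcomes | 16 | 64 | 1,024 | 1,048,576 |
| At most pairwise interactions | 16 | 16 | 28.4 | 66.0 |

## 5 Conclusion

With unrestricted outcomes and large $N\ge16^K$, the $4^K$ cost of multiple differences is unavoidable. With interactions of fixed order $r$, the cost falls to $\min\{K,\log N\}^r$, and no design lowers it further for the hardest contrast. With $K\ge\log^7N$, restricting interactions secures uniform consistency exactly when their order is $o(\log^{3/2}N)$.

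All of these results keep the joint-complier share bounded away from zero. I have not optimized the conditions $N\ge16^K$ and $K\ge\log^7N$, or the constants in the lower bounds. The paper also does not determine the exact exponents for adaptive panels with growing $r$.

## Appendix A - Main Proofs

Exchanging the labels 0 and 1 on a factor swaps its always-takers and never-takers. It preserves $\mathcal C$ and $\mathcal P_r$. I call this operation *relabeling*. In all lower bounds, $N_0$ is taken large enough for the stated inequalities to hold.

### Proof of Theorem 1

**Part (i).** By the Hahn–Banach theorem, $\ell$ extends from $\mathcal M$ to all functions on $\{0,1\}^K$ with the same norm relative to $\|\cdot\|_1$. So there is $w$ with $\max|w|=\Lambda$ and $\ell(\phi)=2^{-K}\sum_dw(d)\phi(d)$ for all $\phi\in\mathcal M$.

For $i\in\mathcal C$, we have $X_i=0$ and $D_i$ is uniform, which gives both identities. If unit $i$ does not comply on factor $k$, flipping $Z_{i,k}$ changes the parity of $X_i$ and leaves $(D_i,Y_i)$ unchanged. Both expectations then vanish.

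**Part (ii).** Relabel so that $\mathbf d=\mathbf 1$, and drop the unit index. Write $\mathrm i=\sqrt{-1}$ and $g=g(M)$.

*Step 1: a generating function.* Let the unit have $s$ always-taker factors and $s'$ never-taker factors. Let $a$ count the factors with $(Z_k,D_k)=(0,1)$, and let $b$ count those with $(Z_k,D_k)=(1,0)$.

Given $\zeta$, the variables $a$, $b$ and $Y$ depend on disjoint sets of assignments, so they are independent. Also $a\sim\mathrm{Bin}(s,1-\theta)$ and $b\sim\mathrm{Bin}(s',\theta)$. The conditional mean of $Y$ is a polynomial $f(\theta)$ of degree at most $r$. It satisfies $|f(1)|\le1$, and $f(1)=Y(\mathbf 1)$ for a joint complier.

For $\operatorname{Re}\omega\ge0$, put
$$\chi(\omega)=\frac{\omega-1}{\omega+1},\qquad\xi(\omega)=-\frac{1+\bar\omega}{1+\omega}.$$
Then $|\chi|\le1$, $|\xi|=1$, and
$$\frac{\operatorname{Re}\omega+\xi(\omega)}{1+\operatorname{Re}\omega}=\chi(\omega).$$
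Consequently, whenever $\operatorname{Re}\omega=o$ and $\operatorname{Re}\omega'=1/o$,
$$\mathbb E\big[\xi(\omega)^a\,\xi(\omega')^b\,Y\mid\zeta\big]=\chi(\omega)^s\chi(\omega')^{s'}f(\theta).\tag{2}$$

*Step 2: averaging over $\zeta$.* Let $\beta=h/(M+1/M)<1$ and $\kappa=e^{-g}<1$. Define
$$\omega_1(\zeta)=M+h\zeta,\qquad\omega_2(\zeta)=M\,\frac{1-\beta\zeta}{1+\beta\zeta}.$$
Both functions are analytic with positive real part on the closed unit disc, and both equal $M$ at zero. On the unit circle, $\operatorname{Re}\omega_1=o$ and
$$\operatorname{Re}\omega_2=\frac{M(1-\beta^2)}{1+\beta^2+2\beta\operatorname{Re}\zeta}=\frac1o.$$
Since $\kappa+1/\kappa=2(1+M)/h$, on the circle we also have
$$\theta=1-\frac{2\zeta}{h(\zeta+\kappa)(\zeta+1/\kappa)}.$$
This rational function equals one at zero. Its only pole in the disc is a simple pole at $-\kappa$.

For real $y$, set
$$W(y)=\Big(\frac{\zeta+\kappa}{\kappa(1+\kappa\zeta)}\Big)^r\xi(\omega_1+\mathrm iy)^a\,\xi(\omega_2+\mathrm iy)^b.$$
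On the circle $|W(y)|=e^{rg}$. By (2), $\mathbb E[W(y)Y\mid\zeta]$ extends analytically to the closed disc, because the first factor cancels the pole of $f(\theta)$. The mean value property gives
$$\mathbb E[W(y)Y]=\chi(M+\mathrm iy)^{s+s'}f(1).\tag{3}$$

*Step 3: removing noncompliers.* Put $t=(L/2-rg)/M$, so that $e^{-t}=\sqrt\Phi$. Following Carleman's device for analytic continuation, define
$$H(\omega)=\frac{4(M-1)e^{t(\omega-1)}}{(\omega-1)(\omega+1)(2M-1-\omega)},\qquad W=\operatorname{Re}\frac1{2\pi}\int_{\mathbb R}H(M+\mathrm iy)W(y)\,dy.\tag{4}$$
In the strip $0\le\operatorname{Re}\omega\le M$, the function $H$ decays like $|\omega|^{-3}$. Its only pole there is at $1$, with residue one. On the edges of the strip,
$$|H(M+\mathrm iy)|\le\frac{2(M-1)e^{t(M-1)}}{(M-1)^2+y^2},\qquad|H(\mathrm iy)|\le\frac{2e^{-t}}{1+y^2}.$$
The first bound gives $|W|\le e^{rg+t(M-1)}=\sqrt{N\Phi}$. By (3), the residue theorem and $\chi(1)=0$,
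$$\mathbb E[WY]=f(1)\Big[\mathbf 1\{s+s'=0\}+\operatorname{Re}\frac1{2\pi}\int_{\mathbb R}H(\mathrm iy)\chi(\mathrm iy)^{s+s'}dy\Big].$$
By the second bound, the last term in brackets is at most $e^{-t}$ in absolute value. This proves the first inequality. Taking $Y\equiv1$ proves the second. ∎

### Proof of Theorem 2

Let $\rho_N=|\mathcal C|/N\ge\rho$. Truncating $\hat\tau^{FS}$ from below at $\rho$ cannot increase its distance from $\rho_N$, so
$$\rho\,|\hat\tau-\tau|\le|\hat\tau^{RF}-\rho_N\tau|+|\tau|\,|\hat\tau^{FS}-\rho_N|.$$
Also $|\tau|\le\min\{2,\Lambda\}$, since $m\in\mathcal M$ and $|m|\le1$. Under both designs the summands are independent across units.

Under the balanced design, both stages are unbiased, with variances at most $\Lambda^2/N$ and $1/N$. Under the arcsine design, the bias and standard deviation are each at most $2\sqrt\Phi$ for the reduced form, and at most $\sqrt\Phi$ for the first stage. Minkowski's inequality gives the two risk bounds.

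For coverage, consider the average $\hat\tau^{RF}-\tau\hat\tau^{FS}$. In the first case it has mean zero and summands bounded by $2\Lambda$. In the second, its mean is at most $4\sqrt\Phi$ in absolute value and its summands are bounded by $4\sqrt{N\Phi}$. Hoeffding's inequality completes the proof. ∎

### Proof of Theorem 3

The upper bound is Theorem 2. I prove the lower bound for panel designs, which include factorial designs.

Choose $\phi$ attaining $\Lambda$, scaled so that $\max|\phi|=1$. Then $2^{-K}\le\|\phi\|_1\le1$. Define a signed measure on types by
$$\mu=\mu_0\big(\delta_{\mathsf c}-\tfrac12\delta_{\mathsf a}-\tfrac12\delta_{\mathsf n}\big)^{\otimes K},\qquad\mu_0=\frac1{\sqrt N\,\|\phi\|_1}.$$
In the notation of Lemma 2, $\|\mu\|=2^K\mu_0\le4^K/\sqrt N\le1$ and $N\mu_0\ge\sqrt N$. For all $z$ and $d$,
$$|\mu(d\mid z)|=\mu_0\prod_k\big|\mathbf 1\{d_k=z_k\}-\tfrac12\big|=\mu_02^{-K}.$$

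Let $Q$ give probability $2^{-K}|\phi(d)|/\|\phi\|_1$ to the type that takes $d$ under every assignment. For every rule,
$$I\le\sum_{d:\phi(d)\ne0}\phi(d)^2\,\frac{\mu_0^24^{-K}\|\phi\|_1}{2^{-K}|\phi(d)|}=\mu_0^2\|\phi\|_1^2=\frac1N.$$
Lemma 2 bounds the risk from below by $c\mu_0^2\ell(\phi)^2=c\Lambda^2/N$. ∎

### Proof of Theorem 4

The upper bound is Theorem 2. For the lower bound it suffices to treat $r\le L^{3/2}$. Indeed, Lemma 1(b) gives $\Phi\ge e^{-2}$ at $r=\lfloor L^{3/2}\rfloor$, the risk is nondecreasing in $r$, and $\Phi\le1$ always.

*Step 1: the outcome function.* Put $x=L/2+20\log L\le L-1$. Let $\Gamma=\Gamma(x)$ be as in Lemma 1, with maximizer $M$. That lemma gives $1/144\le\Gamma\le x$ and $M\le144L$. Lemma 3 then provides $\lambda_1,\lambda_2>0$ with sum $\Gamma$, and a polynomial $p$ of degree $r-1$, such that $p(1)=1$ and
$$|p(\theta)|\le L^{12}\exp\Big(\lambda_1\frac\theta{1-\theta}+\lambda_2\frac{1-\theta}\theta-x\Big),\qquad0<\theta<1.\tag{5}$$

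Let $\mathbf d$ maximize $|p(|d|/K)|$, and let $\tilde{\mathbf d}=\mathbf 1-\mathbf d$. Up to relabeling, this is the contrast between all treatments and none. Define
$$\phi(d)=\mathbf 1\{d_1=\mathbf d_1\}\,\frac{p(|d|/K)}{p(|\mathbf d|/K)}.$$
Then $\phi\in\mathcal P_r$, $\ell(\phi)=1$, and $|\phi(d)|\le\min\{1,|p(|d|/K)|\}$.

*Step 2: the signed measure on types.* Take $\epsilon$, $s_0$ and $q$ from Lemma 4, and write $\gamma=\gamma_{\lambda_1+1}$ and $\gamma'=\gamma_{\lambda_2+1}$. Note that $s_0/K\le4L^{-4}$.

Place $s$ $\mathsf a$-marks and $s'$ $\mathsf n$-marks on factors chosen independently and uniformly. Say that this configuration responds to $z$ with $d$, where $d_k\ne z_k$ in exactly two cases:

- $z_k=0$ and factor $k$ has an $\mathsf a$-mark;
- $z_k=1$ and factor $k$ has an $\mathsf n$-mark.

Associate with the configuration a signed product measure on types. Its $k$th factor is $\delta_{\mathsf c}$ if $k$ is unmarked, $\delta_{\mathsf a}$ or $\delta_{\mathsf n}$ if $k$ has only that kind of mark, and $\delta_{\mathsf a}+\delta_{\mathsf n}-\delta_{\mathsf c}$ if $k$ has both. Under every $z$, this measure induces the point mass at the response just described.

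Average the measure over placements, multiply by $\gamma(s)\gamma'(s')$, and sum over $s,s'\le s_0$. Call the result $\bar\mu$.

A configuration with $j$ doubly marked factors has norm $3^j$, and $\mathbb E3^j\le(1+2s_0/K)^{s_0}\le2$. Lemma 4(a) therefore gives $\|\bar\mu\|\le100(2+\Gamma)^2$.

A configuration gives mass $\pm1$ to $\mathsf c^K$ if its two marked sets coincide, and mass zero otherwise. The term $s=s'=0$ contributes $e^{-\Gamma-2}$. Any other coincidence requires $s,s'\ge1$, and has probability at most
$$(s_0/K)^{\max\{s,s'\}}\le(2L^{-2})^{s+s'}.$$
Since $4+2\Gamma\le3L$, Lemma 4(a) bounds the total of these other terms by
$$49e^{-\Gamma-2}\Big(\sum_{s\ge1}(6/L)^s\Big)^2\le\tfrac12e^{-\Gamma-2}.$$
Thus $\mu=\bar\mu/\{100(2+\Gamma)^2\}$ satisfies
$$\|\mu\|\le1,\qquad\mu_0=\mu(\mathsf c^K)\ge\frac{c\,e^{-\Gamma}}{(2+\Gamma)^2}\ge N^{-2/3}.\tag{6}$$

*Step 3: the reference law.* Fix $z$ and put $\theta=|z|/K$. Let $\mu^\circ(\cdot\mid z)$ be the signed law of the response under the untruncated weights $\gamma(s)\gamma'(s')$. Let $Q^\circ(\cdot\mid z)$ be its law under the weights $q(s)q(s')$.

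The number of $\mathsf a$-marks on factors with $z_k=0$ is $\mathrm{Bin}(s,1-\theta)$. Independently, the number of $\mathsf n$-marks on factors with $z_k=1$ is $\mathrm{Bin}(s',\theta)$. Given these two numbers, the law of the response does not depend on $(s,s')$. Cauchy–Schwarz and Lemma 4(b) give
$$\sum_d\frac{\mu^\circ(d\mid z)^2}{Q^\circ(d\mid z)}\le256L^4e^{-2E},\qquad E=\frac{(\lambda_1+1)\theta}{1-\theta+\epsilon}+\frac{(\lambda_2+1)(1-\theta)}{\theta+\epsilon}.$$

I next approximate $Q^\circ$ by a probability law on types. A variable with law $q$ is Poisson with a random mean, which is exponential with expectation $1/(2\epsilon)$. Given the two random means $y,y'$, factors are marked independently, with probabilities $1-e^{-y/K}$ and $1-e^{-y'/K}$.

If $y+y'\le K$, these two probabilities sum to at most one. We can then make each factor independently $\mathsf a$ or $\mathsf n$ with these probabilities, and $\mathsf c$ otherwise. This gives the same response law under every $z$. If $y+y'>K$, use the type $\mathsf c^K$. Let $Q$ be the resulting law, which does not depend on $z$. Then
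$$\sum_d|Q(d\mid z)-Q^\circ(d\mid z)|\le4e^{-\epsilon K},\qquad\sum_d|\bar\mu(d\mid z)-\mu^\circ(d\mid z)|\le\frac{14(2+\Gamma)}{N^2},$$
where the second bound uses Lemma 4(a).

The function $F(u,v)$ of Lemma 2 is increasing in $|u|$ and 1-Lipschitz in each argument. Hence
$$\sum_dF\big(\mu(d\mid z),Q(d\mid z)\big)\le256L^4e^{-2E}+CLN^{-2}.\tag{7}$$

*Step 4: the information bound.* I claim that, whenever $\mu(d\mid z)\ne0$,
$$|\phi(d)|\le CL^{12}e^{E-x}.\tag{8}$$
This is immediate if $E\ge x$. If $E<x$, both $\theta+\epsilon$ and $1-\theta+\epsilon$ exceed $1/(1+x)\ge1/L$. So $\theta$ and $1-\theta$ are at least $1/(2L)$. Since $\mu(d\mid z)\ne0$, the fraction $\theta'=|d|/K$ satisfies $|\theta'-\theta|\le s_0/K\le\epsilon=L^{-2}$. Therefore $0<\theta'<1$ and
$$\lambda_1\frac{\theta'}{1-\theta'}+\lambda_2\frac{1-\theta'}{\theta'}\le(1+C/L)E\le E+C.$$
Now (5) gives (8).

By (7), (8) and $|\phi|\le1$, every constant rule has
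$$I\le CL^{28}e^{-2x}+CLN^{-2}\le1/N.$$
Lemma 2 and (6) bound the risk from below by $ce^{-2\Gamma}(2+\Gamma)^{-4}$.

*Step 5: returning to $\Phi$.* Let $\Gamma_0=\Gamma(L/2)$, so that $\Phi=e^{-2\Gamma_0}$. Evaluating the objective for $\Gamma_0$ at $M$ and using Lemma 1(a),
$$\Gamma_0\ge\Gamma-\frac{20\log L}M\ge\Gamma\Big(1-\frac{200\log L}L\Big).$$
Since $\Gamma_0\le L$ and $u/\log(e+u)$ is increasing,
$$\Gamma\le\Gamma_0+400\,\Gamma_0\frac{\log L}L\le\Gamma_0+400\log(e+\Gamma_0).$$
The risk is thus at least $c\Phi(e+\Gamma_0)^{-C}$. Finally, $\log(e/\Phi)=1+2\Gamma_0$. ∎

### Proof of Theorem 5

**Part (i).** Take $M=1+1/L$ in (1). Then $e^{2g}\le4\cosh^2g\le4L+6$ and $N^{-1/M}\le e/N$. Hence $\Phi\le e(4L+6)^r/N$.

Under the uniform measure, every $\phi\in\mathcal P_r$ satisfies $\|\phi\|_2\le e^r\|\phi\|_1$ (O'Donnell, 2014, Theorem 9.22). Such a function has at most $(K+1)^r$ Fourier coefficients, so $\max|\phi|\le(K+1)^{r/2}\|\phi\|_2$. Thus $\Lambda^2\le4e^{2r}(K+1)^r$. The better of the two designs in Theorem 2 gives the upper bound.

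For the lower bound, let $K'=\min\{K,\lfloor L/\log16\rfloor\}\ge r$. Consider populations that comply on all factors after the first $K'$, and whose outcomes ignore those factors. For these populations, any experiment with $K$ factors can be simulated by one with $K'$ factors. Take
$$\phi(d)=\sum_{J\subseteq[K'],\,|J|=r}\ \prod_{k\in J}(2d_k-1).$$
Then $\phi(\mathbf 1)=\binom{K'}r$ and $\|\phi\|_1^2\le\|\phi\|_2^2=\binom{K'}r$. Since $\phi$ has mean zero, some $\tilde{\mathbf d}$ has $\phi(\tilde{\mathbf d})\le0$. For the pair $(\mathbf 1,\tilde{\mathbf d})$ we get $\Lambda^2\ge\binom{K'}r\ge(K'/r)^r$, and Theorem 3 applies.

For the balanced design, use the same function with $K'=K$, divided by $\binom Kr$. In Lemma 2, take $Q=\delta_{\mathsf c^K}$ and $\mu=\mu_0Q$ with $\mu_0^2=\min\{1,\binom Kr/N\}$. The average of $I$ over $z$ is at most $\mu_0^2/\binom Kr\le1/N$. Also $N\mu_0\ge\sqrt N$, and $\ell(\phi)\ge1$ for a suitable pair. The risk is therefore at least $c\mu_0^2$.

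**Parts (ii) and (iii).** By (1), $\Phi=N^{-\eta(r/L)}$. The function $\eta$ is finite and convex on $(0,\infty)$, hence continuous. As in Lemma 1, its defining maximum is attained and positive, so $0<\eta<1$. Theorem 4 gives (ii).

By Lemma 1(b), $\Phi\to0$ exactly when $r=o(L^{3/2})$. By Lemma 1(c), $\log(1/\Phi)=2\Gamma(L/2)\sim L^3/(54r^2)$ when $r/L\to\infty$. Theorem 4 gives (iii). ∎

### Proof of Theorem 6

The lower bound of Theorem 3 was proved for panel designs, and the simulation argument in Theorem 5(i) applies to them as well. The upper bounds follow from $R^{\rm pan}\le R^{\rm fac}$, Theorem 2 and Lemma 1(b).

In particular, $R^{\rm pan}_{N,K,r}\ge R^{\rm pan}_{N,K,1}\ge c/N$. It remains to prove the lower bound $c\exp(-17L^3/r^2)$. For $r<4L$ this is weaker than $c/N$. By monotonicity in $r$, it then suffices to treat $4L\le r\le L^{3/2}$.

Let $v_0=(L/r)^2\in[1/L,1/16]$. With $T_r$ the Chebyshev polynomial, define
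$$p(v)=T_r\Big(\frac{1+v_0-2v}{1-v_0}\Big)\Big/T_r\Big(\frac{1+v_0}{1-v_0}\Big),\qquad\phi(d)=p(1-|d|/K).$$
The denominator is at least $\frac12e^{2r\sqrt{v_0}}=N^2/2$. Thus $p(0)=1$, $|p|\le1$ on $[0,1]$, and $|p|\le2N^{-2}$ on $[v_0,1]$. For the pair $(\mathbf 1,\mathbf 0)$ we have $\ell(\phi)\ge\frac12$.

Put $\lambda=8v_0L\le L/2$. Place $s$ marks independently and uniformly, and make the marked factors $\mathsf a$ and the others $\mathsf c$. Let $\mu$ combine these laws with weights $\gamma_\lambda(s)/\{7(1+\lambda)\}$ for $s\le s_0$. Then
$$\|\mu\|\le1,\qquad\mu_0=\frac{e^{-\lambda}}{7(1+\lambda)}\ge N^{-2/3}.$$
The next argument shows that $\mu$ is nearly invisible on small sets of factors, a property of the kind studied by Bogdanov and Williamson (2017).

Fix any rule and any $Q$. Call an assignment of 0 a *probe*. An assignment of 1 always yields take-up 1, so the rule learns only from probes. Let $j=\lfloor2v_0K\rfloor$. Since $F(u,v)\le|u|$,
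$$I\le\sum_d\phi(d)^2\,|\mu(d\mid z(d))|.$$

First consider runs with more than $j$ probes. If such a run has nonzero mass, its $d$ has at least $j+1-s_0\ge v_0K$ zeros. These runs contribute at most $4N^{-4}$.

For the other runs, record the numbers of marks on the first $j$ probed factors, padding with unprobed factors if the rule makes fewer probes. By exchangeability, this vector has the same law as for $j$ fixed factors. Its total is $\mathrm{Bin}(s,j/K)$, and its law given the total does not depend on $s$. The vector determines whether the run has at most $j$ probes and, if so, determines $d$.

By Lemma 4 and Cauchy–Schwarz, these runs therefore contribute at most
$$\sum_a|\gamma_\lambda^{[j/K]}(a)|+N^{-2}\le4L\exp\Big(-\lambda\frac{1-2v_0}{2v_0+\epsilon}\Big)+N^{-2}\le\frac{4L+1}{N^2}.$$
The last step uses $(1-2v_0)/(2v_0+\epsilon)\ge1/(4v_0)$.

Hence $I\le1/N$. Lemma 2 bounds the risk from below by
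$$c\,e^{-2\lambda}(1+\lambda)^{-2}\ge c'e^{-17\lambda/8}=c'\exp(-17L^3/r^2).\qquad∎$$

## Appendix B - Auxiliary Lemmas

For $x>0$ and $r\ge1$, define
$$\Gamma(x)=\sup_{M>1}\frac{x-rg(M)}M,\qquad\text{so that}\qquad\Phi=e^{-2\Gamma(L/2)}.$$

**Lemma 1.** *The supremum is positive and attained. Moreover:*

*(a) At a maximizer, $\Gamma(x)=-rg'(M)$ and $M\Gamma(x)\le x\le5M\Gamma(x)$.*

*(b) $\frac1{18}\min\{x,x^3/r^2\}\le\Gamma(x)\le\min\{x,x^3/r^2\}$.*

*(c) $\Gamma(x)\sim2x^3/(27r^2)$ as $r/x\to\infty$.*

### Proof of Lemma 1

The objective tends to $-\infty$ as $M\downarrow1$, and to zero from above as $M\to\infty$. So it has a positive interior maximum, where the first-order condition reads $\Gamma=-rg'(M)$.

Write $A(M)=\sinh^2g(M)$. Then $1/M\le A\le2/(M-1)$, $-A'\ge(M-1)^{-2}$ and $g\le\sqrt A$. Therefore
$$\frac g{M|g'|}\le\frac{2A\sqrt{1+A}\,(M-1)^2}M\le\frac{4\sqrt{M^2-1}}M\le4.$$
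Since $x=rg+M\Gamma$, part (a) follows.

For the lower bound in (b), take $M=1+8r^2/x^2$, for which $rg\le x/2$. For the upper bound, use $g\ge\frac12M^{-1/2}$ together with
$$\max_{y>0}(xy^2-by^3)=\frac{4x^3}{27b^2}.$$

As $r/x\to\infty$, the objective is positive only at values of $M$ tending to infinity. There $g(M)=(1+o(1))\sqrt{2/M}$. The last display with $b=(1+o(1))\sqrt2\,r$ gives (c). ∎

For a signed measure $\mu$ on types, let $\|\mu\|$ be the sum of its absolute masses and let $\mu_0=\mu(\mathsf c^K)$. Let $\mu(d\mid z)$ be the total mass of the types that respond to $z$ with $d$.

A *rule* assigns the factors of one unit one at a time, deterministically, observing take-up after each. Every $d\in\{0,1\}^K$ corresponds to one complete run of the rule, whose assignment vector I denote by $z(d)$. The rule is *constant* if $z(d)$ does not depend on $d$.

Given a function $\phi$, a probability law $Q$ on types and a rule, define
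$$I=\sum_d\phi(d)^2F\big(\mu(d\mid z(d)),\,Q(d\mid z(d))\big),\qquad F(u,v)=\frac{u^2}{|u|+v}.$$
Here and elsewhere $0/0=0$.

**Lemma 2.** *There are $c,N_1>0$, depending only on $\rho$, with the following property. Suppose that $\phi\in\mathcal M$, $\max|\phi|\le1$, $\|\mu\|\le1$ and $N\mu_0\ge N_1$. Then every estimator has worst-case risk at least $c\mu_0^2\ell(\phi)^2$:*

- *under every panel design, if $I\le1/N$ for all rules;*
- *under every factorial design, if $I\le1/N$ for all constant rules;*
- *under the balanced design, if the average of $I$ over the $2^K$ constant assignments is at most $1/N$.*

### Proof of Lemma 2

I use Le Cam's method with two priors. Assume $\ell(\phi)>0$, changing the sign of $\phi$ if needed. Let $\beta=(1-\rho)/6$, and let $\psi(y)=2(1-2|y|)_+$, which is a 4-Lipschitz density. Under the prior $\mathbb P_\pm$, draw the units independently from the following mixture.

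1. With probability $\beta\{Q(\mathsf t)+|\mu(\mathsf t)|\}$, the unit has type $\mathsf t$ and a constant outcome, uniform on $[-1,1]$.
2. With probability $\beta|\mu(\mathsf t)|$, it has type $\mathsf t$ and outcomes $Y(d)=\varepsilon\pm\frac12\operatorname{sgn}(\mu(\mathsf t))\phi(d)$, where $\varepsilon$ has density $\psi$.
3. With the remaining probability, which is at least $(1+\rho)/2$, it is a joint complier with a constant outcome, uniform on $[-1,1]$.

Every such unit satisfies Assumptions 1, 2 and 4.

Let $p_\pm(d,y\mid z)$ be the density of $(D,Y)$ under assignment $z$. For $|y|\le1$,
$$p_+-p_-=\beta\mu(d\mid z)\big\{\psi(y-\tfrac12\phi(d))-\psi(y+\tfrac12\phi(d))\big\},\qquad p_\pm\ge\tfrac\beta2\big\{Q(d\mid z)+|\mu(d\mid z)|\big\}.$$
Since $64\beta\le11$, it follows that
$$\int\frac{(p_+-p_-)^2}{p_-}\,dy\le11\,\phi(d)^2F\big(\mu(d\mid z),Q(d\mid z)\big).\tag{9}$$

Condition on the external randomization, so that assignments are functions of past observations. The units are independent. Hence the conditional law of each new observation depends only on its assignment and on that unit's own record. Multiplying these laws, the data have density $\prod_ip_\pm(D_i,Y_i\mid Z_i)$. The Kullback–Leibler divergence between the two data laws is
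$$\sum_i\mathbb E_+\log\frac{p_+(D_i,Y_i\mid Z_i)}{p_-(D_i,Y_i\mid Z_i)}.$$

To bound the $i$th term, fix the types and outcome functions of all other units. The design then treats unit $i$ by a rule, which is constant if the design is factorial. Under that rule, $(D_i,Y_i)$ has density $p_\pm(d,y\mid z(d))$. Kullback–Leibler divergence is at most chi-squared divergence, so (9) bounds the conditional term by $11I$. Averaging over the conditioning and summing over $i$ bounds the total divergence by 11 in all three cases.

For laws $P,P'$ and any event $A$, the Bretagnolle–Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6). So, for one of the two signs, $\mathbb P_\pm(\pm\hat\tau\le0)\ge e^{-11}/4$.

If $N_1$ is large, Chebyshev's inequality shows that two events hold together with probability at least $1-e^{-11}/8$. The first is $|\mathcal C|\ge\rho N$. The second is that at least $\beta N\mu_0/2$ joint compliers come from the second mixture component. On these events the population satisfies Assumption 3, and $\pm\tau\ge\beta\mu_0\ell(\phi)/4$.

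Thus, with probability at least $e^{-11}/8$ under one of the priors, the population satisfies all the assumptions and the error is at least $\beta\mu_0\ell(\phi)/4$. Some fixed population satisfying the assumptions therefore has the claimed risk. ∎

**Lemma 3.** *Let $M$ attain $\Gamma=\Gamma(x)$. There are $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2=\Gamma$, and a real polynomial $p$ of degree $r-1$ with $p(1)=1$, such that*
$$|p(\theta)|\le70M^{10}(r+\Gamma)\exp\Big(\lambda_1\frac\theta{1-\theta}+\lambda_2\frac{1-\theta}\theta-x\Big),\qquad0<\theta<1.$$

### Proof of Lemma 3

*Step 1: parameters.* Put $G=1/M$ and $S=h\sinh g=\sqrt{1+2M+G^2}$. Define
$$\lambda_1=\frac{r(M+G^2)}{h^2S},\qquad\lambda_2=\frac{rG^3(1+M)}{h^2S}.$$
Differentiating $\cosh g=(1+M)/h$ gives $\lambda_1+\lambda_2=-rg'(M)=\Gamma$. Using $h^2=M^2-G^2$, we also have
$$\lambda_1+\frac rS=\frac{\lambda_2M}{G^3},\qquad\frac{\lambda_2}G+\frac rS=\lambda_1M.\tag{10}$$

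*Step 2: an equilibrium measure.* Let $\mathcal I=[M-h,M+h]$. Let $\varrho(o)=\sqrt{o^2-2Mo+G^2}$ be the branch that is analytic off $\mathcal I$ and asymptotic to $o$ at infinity. Define
$$V(o)=\lambda_1o+\frac{\lambda_2}o+r\log(1+o),\qquad J(o)=\frac1o\Big(\lambda_1+\frac{\lambda_2}{Go}+\frac r{S(1+o)}\Big).$$
The function $V'-\varrho J$ has three properties.

- Its pole at $-1$ cancels, because $\varrho(-1)=-S$.
- Its pole at $0$ cancels, by $\varrho(o)=-G+Mo/G+O(o^2)$ and the first identity in (10).
- At infinity it equals $r/o+O(o^{-2})$, by $\varrho(o)=o-M+O(1/o)$ and the second identity in (10).

Cauchy's formula around $\mathcal I$ therefore gives
$$V'(o)-\varrho(o)J(o)=\int_{\mathcal I}\frac{d\nu(u)}{o-u},\qquad d\nu(u)=\frac1\pi|\varrho(u)|J(u)\,du,$$
and the positive measure $\nu$ has mass $r$.

It follows that, on $(0,\infty)$, the continuous function $\int\log|o-u|\,d\nu(u)-V(o)$ has derivative $-J(o)\operatorname{Re}\varrho(o)$. It increases to the left of $\mathcal I$, is constant on $\mathcal I$, and decreases to the right.

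To find the constant, average over $o=M+h\cos\varphi$ with $\varphi$ uniform. The averages of $o$ and $1/o$ both equal $M$. The average of $\log|o-u|$ is $\log(h/2)$ for every $u\in\mathcal I$. The average of $\log(1+o)$ is $\log(h/2)+g$. So the constant is $-M\Gamma-rg=-x$, and
$$\int\log\frac{|o-u|}{1+o}\,d\nu(u)\le\lambda_1o+\frac{\lambda_2}o-x,\qquad o>0.\tag{11}$$

*Step 3: discretization.* Let $\tilde\nu$ be the image of $\nu$ under $u\mapsto u/(1+u)$, and put $U(\theta)=\int\log|\theta-v|\,d\tilde\nu(v)$. The left side of (11) equals $U(\theta)-U(1)$ at $\theta=o/(1+o)$.

On $\mathcal I$ we have $1/(2M^3)\le u\le2M$, $|\varrho|\le M$ and $J\le4M^7(r+\Gamma)$. Hence the density of $\tilde\nu$ is at most $B=12M^{10}(r+\Gamma)$.

Cut the support of $\tilde\nu$ at points $\theta_1<\dots<\theta_{r-1}$ into $r$ intervals of mass one. Let $P(\theta)=\prod_j(\theta-\theta_j)$.

Given $\theta$, pair each $\theta_j\le\theta$ with the interval on its left, and each $\theta_j>\theta$ with the interval on its right. These intervals are distinct. Every point of the interval paired with $\theta_j$ is at least $|\theta-\theta_j|$ away from $\theta$. One interval is unpaired, and on it the density bound gives
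$$-\int\log|\theta-v|\,d\tilde\nu(v)\le-B\int_{-1/(2B)}^{1/(2B)}\log|v|\,dv=\log(2eB).$$
Thus $\log|P(\theta)|\le U(\theta)+\log(2eB)$.

Pairing every $\theta_j$ with the interval on its right, and using $\log(1-v)\le0$ on the first interval, gives $\log P(1)\ge U(1)$. By (11), $p=P/P(1)$ satisfies the stated bound. ∎

For the last lemma, put $\epsilon=L^{-2}$ and $s_0=\lceil3L^3\rceil$. Let $q$ be the geometric law on $\{0,1,\dots\}$ with mean $1/(2\epsilon)$. Adapting a test function from Polyanskiy, Suresh and Wu (2017), define $\gamma_\lambda$ for $\lambda>0$ by
$$\sum_{s\ge0}\gamma_\lambda(s)u^s=\Psi\Big(\frac u{1+\epsilon}\Big),\qquad\Psi(u)=(1-u)^2\exp\Big(-\lambda\frac{1+u}{1-u}\Big).$$
For a summable sequence $\gamma$ and $v\in[0,1]$, write $\gamma^{[v]}(a)=\sum_s\gamma(s)\,\mathbb P\{\mathrm{Bin}(s,v)=a\}$.

**Lemma 4.** *For $N\ge N_0$ and every $\lambda>0$:*

*(a) $\gamma_\lambda(0)=e^{-\lambda}$, and*
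$$\sum_s|\gamma_\lambda(s)|\le7(1+\lambda),\qquad|\gamma_\lambda(s)|\le7e^{-\lambda}(2+2\lambda)^s,\qquad\sum_{s>s_0}|\gamma_\lambda(s)|\le N^{-2}.$$

*(b) For every $v\in[0,1]$,*
$$\sum_a\frac{\gamma_\lambda^{[v]}(a)^2}{q^{[v]}(a)}\le16L^2\exp\Big(-2\lambda\frac{1-v}{v+\epsilon}\Big).$$

### Proof of Lemma 4

Let $c_s$ be the Taylor coefficients of $\Psi$, so that $\gamma_\lambda(s)=(1+\epsilon)^{-s}c_s$. In the open unit disc, $|\Psi|\le4$ and $|\Psi'|\le4+2\lambda$. Parseval's identity and Cauchy–Schwarz give
$$\sum_s|c_s|\le1+\frac\pi{\sqrt6}(4+2\lambda)\le7(1+\lambda).$$
On the circle $|u|=1/(2+2\lambda)$ we have $|\Psi|\le\frac94e^{1-\lambda}$, so Cauchy's estimate gives the second bound. Finally, $|c_s|\le4$ bounds the tail by $4\epsilon^{-1}(1+\epsilon)^{-s_0}\le N^{-2}$.

For (b), let $v>0$ and $b=v/(2\epsilon)$. The law $q^{[v]}$ is geometric with mean $b$, so $1/q^{[v]}(a)=(1+b)(1+1/b)^a$. The generating function of $\gamma_\lambda^{[v]}$ is
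$$\xi\mapsto\Psi\Big(\frac{1-v+v\xi}{1+\epsilon}\Big).$$
By Parseval's identity, the sum in (b) is $1+b$ times the mean squared modulus of this function on the circle $|\xi|^2=1+1/b$.

On that circle, $|v\xi|=\sqrt{v^2+2\epsilon v}<v+\epsilon$. The argument of $\Psi$ therefore lies in the open disc with center $u_0=(1-v)/(1+\epsilon)$ and radius $1-u_0$. On this disc,
$$\operatorname{Re}\frac{1+u}{1-u}\ge\frac{u_0}{1-u_0}=\frac{1-v}{v+\epsilon}.$$
Since $|1-u|\le2$ and $1+b\le L^2$, the bound follows. For $v=0$, the sum is the single term $\Psi(u_0)^2$, and the same estimate applies. ∎
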